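\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\VAR}{VAR}
\DeclareMathOperator{\COV}{COV}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dir}{\textup{\textsc{Direction}}}
\numberwithin{equation}{section}

\begin{document}

\title[The Direction of the Letter-Change Bias]{The Cost of Deciding the Direction of the Letter-Change Bias in Optimal Alignments of Random Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60K35; Secondary 60C05, 65C05, 68Q17}
\keywords{Fluctuation of alignment scores, letter-change bias, Monte Carlo simulation, counting complexity.}

\begin{abstract}
A standard way to prove that the optimal alignment score of two i.i.d.\ strings of length $n$ has variance of order $n$ is to show that changing a random letter $a$ into $b$ has a biased effect on the score. Amsalu, Hauser and Matzinger gave a criterion for this bias which a simulation verifies in time about $\Delta^{-4}$, where $\Delta$ is the relative margin by which it holds. We prove limits on how far this can be improved.

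When the alphabet is part of the input, and scores and probabilities are written in binary, it is PP-hard to decide which of the changes $a\to b$ and $b\to a$ is biased, even if one of them is promised to satisfy the criterion. Under the randomized exponential time hypothesis, no algorithm can lower the exponent $4$ below a certain positive constant. In the same input model it is PP-hard to compare the asymptotic variance per letter with a given number. It is also \#P-hard to compute the Chv\'atal--Sankoff constant of a weighted longest common subsequence to a given number of digits, and to decide whether the local alignment score has linear or at most polylogarithmic variance. The hard instances use exponentially large scores, and those concerning the variance use letter-dependent gap scores.

For the four-letter DNA alphabet we prove an unconditional result. With a suitable substitution matrix and letter distribution, the bias reverses as many times as desired when the gap penalty varies. Consequently no formula built from polynomials, exponentials and logarithms decides its direction.
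\end{abstract}

\maketitle

\section{Introduction}

Let $x$ and $y$ be finite strings over a finite alphabet $\A$. An \emph{alignment} $\pi$ pairs some positions of $x$ with equally many positions of $y$, in increasing order, and pairs each remaining letter with the gap symbol $g$. Put $\A^*=\A\cup\{g\}$. A \emph{scoring function} is a symmetric map $S:\A^*\times\A^*\to\mathbb{R}$, with $S(g,g)=0$ by convention, and $\|S\|$ denotes its largest absolute value. The score $S_\pi(x,y)$ is the sum of $S$ over the pairs formed by $\pi$, and
$$L_S(x,y)=\max_\pi S_\pi(x,y).$$
If $S(c,g)=-\delta$ for every letter $c$, we call $\delta$ the \emph{gap penalty}. If only pairs of identical letters have nonzero scores, and these are positive, then $L_S$ is a \emph{weighted longest common subsequence} (weighted LCS).

{\footnotesize For example, take a weighted LCS in which the letters $1,2,c$ have weights $w_1,w_2,\theta$. The strings $x=c12$ and $y=12c$ have the two competing alignments
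$$
\begin{array}{c|c|c|c|c}
x&c&1&2& \\\hline
y& &1&2&c
\end{array}
\qquad\text{and}\qquad
\begin{array}{c|c|c|c|c|c}
x& & &c&1&2\\\hline
y&1&2&c& &
\end{array}
$$
so $L_S(x,y)=\max(w_1+w_2,\theta)$. As a function of $\theta$, the score has a corner at a sum of the other weights. All our constructions rest on such corners.\par}

Now let $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_n$ consist of $2n$ independent letters with a common law $p$, which gives positive mass to every letter. This is the usual model for unrelated biological sequences. Write
$$L_n(S)=L_S(X,Y),\qquad \lambda(S)=\lim_{n\to\infty}\frac{E[L_n(S)]}{n}.$$
By superadditivity the limit exists and is also the supremum \cite{CS}. The Efron--Stein inequality gives $\VAR[L_n(S)]=O(n)$ \cite{Steele}, so $L_n(S)/n\to\lambda(S)$ in probability.

The fluctuation problem asks for a matching lower bound on the variance. In \cite{BM,LM,HoM} such bounds were obtained for special models, by showing that a small random change of the strings tends to raise the score. Amsalu, Hauser and Matzinger \cite{AHM} made this approach applicable to general scoring functions; see also \cite{HaM}. To the change of a letter $a$ into a letter $b$ they attach the scoring function
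$$T_{ab}(c,d)=\mathbf 1_{c=a}\big(S(b,d)-S(a,d)\big)+\mathbf 1_{d=a}\big(S(c,b)-S(c,a)\big).$$
They prove that the change has a biased effect, and that the variance is linear, if
\begin{equation}\label{criterion}
\lambda(S)-\lambda(S-\epsilon T_{ab})>0\quad\text{for some }\epsilon>0.
\end{equation}
They then test \eqref{criterion} by simulation. In their BLASTZ example the test succeeds with gap penalty $1200$. With gap penalty $600$ the observed margin is too small for the string lengths they could simulate.

It is natural to ask for something better. One might hope for an algorithm that copes with small margins, or for a different criterion that can be checked analytically. When gaps are forbidden, the direction of the bias is just the sign of $\sum_cp_c(S(b,c)-S(a,c))$. One might at least hope that, for a fixed matrix, \eqref{criterion} holds on an interval of gap penalties.

We show that each of these hopes fails in general, the first under a standard complexity assumption. For alphabets given as part of the input, with numbers in binary, deciding the direction of the bias is PP-hard (Theorem~\ref{main}). Under the randomized exponential time hypothesis, a cost polynomial in the inverse margin is unavoidable (Theorem~\ref{cost}). The hardness extends to the variance per letter, to $\lambda(S)$, and to the order of fluctuation of local alignment scores (Theorem~\ref{others}). On four letters, and without any complexity assumption, the bias can reverse arbitrarily often as the gap penalty varies (Theorem~\ref{dna}).

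We know of no earlier hardness result for the limiting behaviour of alignments of i.i.d.\ strings. The convergence rates in \cite{Alexander,LMT,AHM} imply that $\lambda(S)$ is computable. Bilardi and Schimd \cite{BS} study exact and Monte Carlo computation of the edit distance constants, and ask whether the high cost of computing these and the LCS constants is inherent. Hardness is known for the expected longest path in an arbitrary finite network with random weights \cite{Hagstrom} and for max-plus Lyapunov exponents \cite{BGT}. There are also conditional lower bounds for aligning two given strings \cite{ABV}. In those problems the reduction may choose the network, the matrices or the strings. Here it chooses no string and no length, and the limit $n\to\infty$ involves a last passage percolation problem for which no solution is known. We control that limit by giving one letter a very large weight, a device used for another purpose by Houdr\'e and Matzinger \cite{HoM}.

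These are worst-case results, and the scores in our examples are far more extreme than those used in practice. They do not settle the complexity of the classical unweighted constants. Nor do we prove that the \emph{order} of the variance of the global score $L_n(S)$ is hard to decide: it is linear in all the instances of Theorem~\ref{main}.

\section{Details of the results}

For each position of $x$ or $y$ that holds an $a$, record the increase of $L_S$ when this one letter is replaced by $b$. Let $G_{ab}(x,y)$ be the sum of these increases. If $N_a$ is the number of $a$'s in $X$ and $Y$, then $G_{ab}(X,Y)/N_a$ is the conditional expected effect of the random change studied in \cite{AHM}. We call the change $a\to b$ \emph{biased} if, for some $\beta>0$,
$$P\big(G_{ab}(X,Y)\geq\beta n\big)\to1.$$
The same definitions apply to any other function $\Phi_n(X,Y)$ in place of $L_n(S)$.

Part (i) of the next lemma is the argument of \cite{AHM}. Part (ii) is a form of the Cram\'er--Rao inequality.

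\begin{lemma}\label{basic}
\textup{(i)} For every $\epsilon>0$,
$$\epsilon\, G_{ab}(X,Y)\geq L_n(S)-L_n(S-\epsilon T_{ab}).$$
Hence \eqref{criterion} implies that $a\to b$ is biased.

\textup{(ii)} Suppose that one letter affects $\Phi_n(X,Y)$ by at most a constant, and define $G$ from $\Phi_n$. Then
\begin{equation}\label{cov}
\frac{E[G_{ab}]}{p_a}=-\frac{E[G_{ba}]}{p_b}=\COV\Big[\Phi_n,\frac{N_b}{p_b}-\frac{N_a}{p_a}\Big].
\end{equation}
If $a\to b$ is biased, then $b\to a$ is not, and $\VAR[\Phi_n]=\Theta(n)$.
\end{lemma}

\begin{proof}
(i) Let $\pi$ be optimal for $S$. It remains available after each change, so
$$\epsilon G_{ab}\geq\epsilon(T_{ab})_\pi=S_\pi-(S-\epsilon T_{ab})_\pi\geq L_n(S)-L_n(S-\epsilon T_{ab}).$$

(ii) Call the letters $Z_1,\dots,Z_{2n}$. By independence, each expression in \eqref{cov} equals $\sum_i\big(E[\Phi_n|Z_i=b]-E[\Phi_n|Z_i=a]\big)$. Since $|G_{ab}|=O(n)$, a bias gives $E[G_{ab}]\geq\beta n/2$ for large $n$. By \eqref{cov} this excludes the opposite bias. The variance of $N_b/p_b-N_a/p_a$ is $2n(1/p_a+1/p_b)$, so the Cauchy--Schwarz inequality gives a linear lower bound on $\VAR[\Phi_n]$. The Efron--Stein inequality gives the upper bound.
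\end{proof}

We study the following problem, which we call \Dir. The input consists of $\A$, $p$, a nonzero $S$, two letters $a,b$, and numbers $\epsilon,\Delta\in(0,1]$. All numbers are rational and written in binary. It is promised that
\begin{equation}\label{promise}
\lambda(S)-\lambda(S-\epsilon T)\geq\Delta\|S\|
\end{equation}
holds for $T=T_{ab}$ or for $T=T_{ba}$, and the task is to say for which. By Lemma~\ref{basic}, this is the same as deciding whether \eqref{criterion} holds. It is also the same as deciding whether $a\to b$ is biased. A lower bound for \Dir\ therefore applies to every method of deciding the bias.

Recall that PP is the decision class corresponding to the counting class \#P. It contains NP, and the following problem is complete for it (see \cite{Gill,Valiant}): given a 3-CNF formula $\varphi$ and an integer $R$, is the number $\#\varphi$ of satisfying assignments at least $R$?

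\begin{theorem}\label{main}
\Dir\ is PP-hard under polynomial-time many-one reductions. This holds even when $S\geq0$, the gap penalty is zero, $\epsilon=1$ and $p_a=p_b$.
\end{theorem}

In particular, unless $\mathrm{NP}=\mathrm{PP}$, no sound and efficiently checkable proof system has proofs of bias of polynomial length for all inputs satisfying \eqref{criterion}.

The proof is in Section~\ref{proofmain}, and its idea is as follows. A very heavy letter cuts both strings into short blocks and forces nearly every block to be aligned with a single other block. Up to an explicit error, $\lambda(S)$ is then an expectation over one pair of blocks. Within such a pair, aligning two rare letters may require giving up a run of other letters, as in the example above. The probability of an exact tie between the two choices counts the solutions of a subset sum problem. We make $a$ and $b$ differ so slightly that the bias compares this probability with a prescribed number.

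The \emph{randomized exponential time hypothesis} (rETH) states that, for some $c>0$, no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $v$ variables in time $2^{cv}$. By the sparsification lemma one may replace $v$ by the number of variables plus clauses, with a different $c>0$ \cite{IPZ,DHMTW}.

\begin{theorem}\label{cost}
Let $\ell$ denote the length of the input of \Dir.

\textup{(i)} The test of \cite{AHM} solves \Dir\ with error probability at most $1/3$ in time $\ell^{O(1)}\Delta^{-4}$.

\textup{(ii)} Under rETH there is $\alpha>0$ such that no randomized algorithm does so in time $\ell^{O(1)}\Delta^{-\alpha}$.
\end{theorem}

Programs such as BLASTZ search for local alignments. The \emph{local score} $L^{\mathrm{loc}}_n(S)$ is the maximum of $L_S(u,v)$ over contiguous, possibly empty, substrings $u$ of $X$ and $v$ of $Y$. Below, \#P-hard means that $\#\varphi$ can be computed in polynomial time with any oracle that is correct whenever the promise holds.

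\begin{theorem}\label{others}
Let $\A$, $p$ and $S$ be part of the input, with numbers in binary. In \textup{(i)} and \textup{(iii)}, gap scores may depend on the letter.

\textup{(i)} Given also a rational $v$, it is PP-hard to distinguish
$$\liminf_n\frac{\VAR[L_n(S)]}{n}>v\qquad\text{from}\qquad\limsup_n\frac{\VAR[L_n(S)]}{n}<v.$$

\textup{(ii)} Given also $\nu$ in unary, it is \#P-hard to compute $\lambda(S)$ within $2^{-\nu}$. This holds for the weighted LCS, even if the probabilities have a common denominator given in unary. It also holds for equiprobable letters, with general scores and zero gap penalty.

\textup{(iii)} It is \#P-hard to distinguish $\VAR[L^{\mathrm{loc}}_n(S)]=\Theta(n)$ from $\VAR[L^{\mathrm{loc}}_n(S)]=O(\ln^2n)$.
\end{theorem}

Theorems~\ref{cost} and~\ref{others} are proved in Section~\ref{computation}. The last result, proved in Section~\ref{genetic}, concerns a fixed alphabet.

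\begin{theorem}\label{dna}
Let $\A$ have four letters, among them $a$ and $b$. For every integer $N\geq1$ there are a symmetric substitution matrix and a law $p$ with the following property. With gap penalty $1/i$, where $1\leq i\leq N$, the change $a\to b$ satisfies \eqref{criterion} if $i$ is odd, and the opposite change $b\to a$ is biased if $i$ is even.

Consequently, let $\mathcal D$ be a set of triples (matrix, law, gap penalty) that contains all triples satisfying \eqref{criterion} and none for which $b\to a$ is biased. Then $\mathcal D$ is not definable in any o-minimal expansion of the real field. In particular, it is not described by any first-order formula over the reals built from polynomials, $\exp$ and $\ln$.
\end{theorem}

\section{Proof of Theorem \ref{main}}\label{proofmain}

We first reduce $\lambda(S)$ to one pair of blocks, and then to the law of one random variable $D$. After that we encode a formula into this law.

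Suppose that $\A$ contains a letter $0$, the \emph{separator}. A \emph{block} is the possibly empty word that precedes the first $0$ in an infinite i.i.d.\ string. Throughout, $U$ and $V$ are independent blocks. The following lemma is proved in the Appendix.

\begin{lemma}\label{separator}
Let $p_0\geq1/2$ and $M\geq32W>0$. Suppose that the gap penalty is zero, that $S(0,0)=M$, and that $S(0,c)=0$ and $0\leq S(c,d)\leq W$ for all letters $c,d\neq0$. Put $\mathcal E=500\,W^{3/2}M^{-1/2}$.

\textup{(i)} We have $0\leq\lambda(S)-p_0\big(M+E[L_S(U,V)]\big)\leq\mathcal E$.

\textup{(ii)} If $a,b\neq0$ and $p_0E[G_{ab}(U,V)]>\mathcal E$, then $a\to b$ is biased.
\end{lemma}

We apply it to alphabets consisting of the separator, of \emph{items} $1,\dots,k$, and of some \emph{markers}. Given $q,\sigma\in(0,1/16]$ and a probability vector $\rho$ on the markers, set
\begin{equation}\label{law}
p_i=\frac qk\ \text{ for items},\qquad p_c=(1-q)\sigma\rho_c\ \text{ for markers},\qquad p_0=(1-q)(1-\sigma).
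\end{equation}
The scores are
\begin{equation}\label{scores}
S(i,i)=w_i\in[0,W],\qquad S(c,d)\in[0,W],\qquad S(0,0)=M\geq10^6W\sigma^{-6},
\end{equation}
for items $i$ and markers $c,d$. All other scores, including gap scores, are zero.

Let $H(u,v)$ be the optimal score of two blocks after their markers have been deleted. Let $\xi_1,\xi_2,\xi_1',\xi_2'$ be independent words of items, each equal to a given word $u$ with probability $(1-q)(q/k)^{|u|}$. Define
$$D=H(\xi_1\xi_2,\xi_1'\xi_2')-H(\xi_1,\xi_1')-H(\xi_2,\xi_2'),\qquad\Gamma(\theta)=E[(\theta-D)_+].$$
Thus $D\geq0$ is the loss caused by forcing the alignment through a given point. Considering four empty words gives $P(D=0)\geq(1-q)^4\geq1/2$.

\begin{lemma}\label{markers}
Assume \eqref{law} and \eqref{scores}.

\textup{(i)} There is a number $\lambda_0$, not depending on the scores of pairs of markers, such that
$$\Big|\lambda(S)-\lambda_0-p_0\sigma^2\sum_{c,d}\rho_c\rho_d\,\Gamma(S(c,d))\Big|\leq9W\sigma^3.$$

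\textup{(ii)} For markers $a,b$, the change $a\to b$ is biased if
$$\rho_a\sum_d\rho_d\big[\Gamma(S(b,d))-\Gamma(S(a,d))\big]>9W\sigma.$$
\end{lemma}

\begin{proof}
Let $\nu$ and $\nu'$ be the numbers of markers in $U$ and $V$. They are independent, and $P(\nu=j)=(1-\sigma)\sigma^j$. Given $\nu=\nu'=1$, we have $U=\xi_1c\,\xi_2$ and $V=\xi_1'd\,\xi_2'$, where $c,d$ have law $\rho$ and all six pieces are independent. An alignment either pairs $c$ with $d$ or does not, so in this case
\begin{equation}\label{corner}
L_S(U,V)=H(U,V)+(S(c,d)-D)_+.
\end{equation}

Let $F$ be a function of $(U,V)$ with $|F|\leq A\nu\nu'$. The cases other than $\nu=\nu'=1$ contribute to $E[F]$, in absolute value, at most
$$A\big(E[\nu]^2-P(\nu=1)^2\big)=A\sigma^2\big((1-\sigma)^{-2}-(1-\sigma)^2\big).$$
Replacing $P(\nu=\nu'=1)$ by $\sigma^2$ costs at most $A\sigma^2(1-(1-\sigma)^2)$. Hence
\begin{equation}\label{second}
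\big|E[F]-\sigma^2E[F\,|\,\nu=\nu'=1]\big|\leq8A\sigma^3.
\end{equation}

In Lemma~\ref{separator} we now have $\mathcal E\leq W\sigma^3/2$. Apply \eqref{second} to $F=L_S-H$ with $A=W$. By \eqref{corner} this gives (i), with $\lambda_0=p_0(M+E[H(U,V)])$.

For (ii), take $F=G_{ab}$. It vanishes if $\nu\nu'=0$, and otherwise $|F|\leq W(\nu+\nu')\leq2W\nu\nu'$. By \eqref{corner}, its conditional mean in \eqref{second} is twice the left side of the inequality in (ii). Thus $E[G_{ab}(U,V)]>18W\sigma^3-16W\sigma^3$, and Lemma~\ref{separator}(ii) applies.
\end{proof}

The weights come from the usual reduction of satisfiability to subset sum, with the variables grouped as in \cite{PW}. Let $\varphi$ be a nonempty 3-CNF formula with $h$ clauses, and let $s$ be $2h$ plus its number of variables. The weight of a word of items is the sum of the weights of its letters.

\begin{lemma}\label{encoding}
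One can compute in polynomial time positive integers $k$, $m\geq2$, $w_1,\dots,w_k$ and $t$ such that:

\textup{(i)} exactly $m!\,\#\varphi$ words of $m$ items have weight $t$;

\textup{(ii)} every word of fewer than $m$ items has weight at most $t-1$;

\textup{(iii)} $k\leq2s^2$, $m=O(s/\ln s)$ and $t=2^{O(s)}$.
\end{lemma}

\begin{proof}
For each clause introduce two new Boolean variables $y,y'$ and the equation
$$(\text{number of true literals in the clause})+y+2y'=4.$$
It has one solution $(y,y')$ if the clause is satisfied, and none otherwise. The system therefore has $s$ variables and $\#\varphi$ solutions. Each left side is at most $6$.

Split the variables into $m=\lceil s/\lceil\log_2s\rceil\rceil$ nonempty groups of size at most $\lceil\log_2s\rceil$. An item is a group together with an assignment of its variables, so $k\leq2sm$. Put $Q=m7^h$ and $B=mQ(m+1)^m$. If an item belongs to group $j$ and contributes $e_i$ to the left side of equation $i$, give it the weight
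$$B+Q(m+1)^{j-1}+\sum_{i=1}^he_i7^{i-1}.$$
Let
$$t=mB+Q\sum_{j=1}^m(m+1)^{j-1}+\sum_{i=1}^h4\cdot7^{i-1}.$$

In a word of $m$ items, the last terms of the weights add up to less than $Q$. If the word has weight $t$, uniqueness of expansions in base $m+1$ therefore shows that every group occurs once. There are then no carries in base $7$, so all equations hold. Conversely, each solution gives $m!$ words of weight $t$. This proves (i). Each weight is at most $B+B/m$, and $(m-1)(B+B/m)<mB\leq t$, which proves (ii). Part (iii) follows from the definitions.
\end{proof}

We use these weights for the rest of the section. Then $D$ is an integer, and we put
$$f(q)=\frac{P(D=t)}{P(D<t)}.$$

\begin{lemma}\label{counting}
The function $f$ extends analytically to the disc $|z|\leq1/16$, where $|f|\leq1$, and
$$f(z)=2\,m!\,\#\varphi\cdot(z/k)^{2m}+O(z^{2m+1}).$$
\end{lemma}

\begin{proof}
Give a quadruple of words of total length $j$ the mass $(z/k)^j$. Then $f(z)$ is the mass of the quadruples with $D=t$, divided by the mass of those with $D<t$. The empty quadruple has mass $1$ and $D=0$. The absolute values of all other masses add up to $(1-|z|)^{-4}-1<1/2$. This proves the first two claims.

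Suppose that $D=t$. By Lemma~\ref{encoding}(ii), the words $\xi_1\xi_2$ and $\xi_1'\xi_2'$ have a common subsequence of at least $m$ items, so the total length is at least $2m$. If it is exactly $2m$, both words equal one word $u$ of length $m$. In that case $D$ is the weight of the part of $u$ between the cuts after $|\xi_1|$ and after $|\xi_1'|$ letters. This equals $t$ exactly when $u$ has weight $t$ and the cuts are at opposite ends. By Lemma~\ref{encoding}(i) there are $2\,m!\,\#\varphi$ such quadruples.
\end{proof}

The next lemma makes the bias compare $f(q)$ with a number of our choice.

\begin{lemma}\label{comparison}
Given $\varphi$ and rationals $q\in(0,1/16]$, $\kappa\in[0,1]$ and $\gamma\in(0,1]$, one can construct in polynomial time an input of \Dir, of the restricted form in Theorem~\ref{main}, with
$$\Delta=\Big(\frac{\gamma}{10^5(t+1)}\Big)^{10}.$$
For this input, \eqref{promise} holds with $T_{ab}$ if $f(q)\geq\kappa+\gamma$, and with $T_{ba}$ if $f(q)\leq\kappa-\gamma$.
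\end{lemma}

\begin{proof}
Take four markers $a,b,c_1,c_2$ with $\rho$ uniform. Put $W=t+1$, $\sigma=10^{-5}\gamma/W$ and $M=10^6W\sigma^{-6}$. Up to symmetry, the nonzero scores of pairs of markers are
\begin{align*}
S(a,c_1)&=t-\tfrac12,&S(b,c_1)&=t-\tfrac12-\tfrac{1+\kappa}8,\\
S(a,c_2)&=t+\tfrac12,&S(b,c_2)&=t+\tfrac12+\tfrac18.
\end{align*}
Again up to symmetry, the nonzero values of $T_{ab}$ and $T_{ba}$ are
$$T_{ab}(a,c_1)=-T_{ba}(b,c_1)=-\tfrac{1+\kappa}8,\qquad T_{ab}(a,c_2)=-T_{ba}(b,c_2)=\tfrac18.$$
Each of $S$, $S-T_{ab}$ and $S-T_{ba}$ has the form \eqref{scores}. In each of them, $a$ and $b$ score in $[t-1,t]$ against $c_1$ and in $[t,t+1]$ against $c_2$. On these two intervals $\Gamma$ is affine, with slopes $P(D<t)$ and $P(D\leq t)$. Put
$$\Sigma=\frac{p_0\sigma^2}{64}\big[P(D\leq t)-(1+\kappa)P(D<t)\big]=\frac{p_0\sigma^2}{64}\,P(D<t)\,\big(f(q)-\kappa\big).$$
By Lemma~\ref{markers}(i), $\lambda(S)-\lambda(S-T_{ab})$ is within $18W\sigma^3$ of $\Sigma$, and $\lambda(S)-\lambda(S-T_{ba})$ is within $18W\sigma^3$ of $-\Sigma$.

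If $|f(q)-\kappa|\geq\gamma$, then $|\Sigma|\geq\sigma^2\gamma/256$, while $18W\sigma^3\leq\sigma^2\gamma/512$. The relevant difference is therefore at least
$$\frac{\sigma^2\gamma}{512}=\frac{\sigma^9M}{5120}\geq\sigma^{10}M=\Delta\|S\|.\qedhere$$
\end{proof}

We can now prove Theorem~\ref{main}. Let $\varphi$ and $R$ be given, where we may assume $1\leq R\leq2^s$. Choose
$$q=\frac{(16k)^{-2m}}{64},\qquad\gamma=\frac12\Big(\frac qk\Big)^{2m},\qquad\kappa=(2\,m!\,R-1)\Big(\frac qk\Big)^{2m}.$$
These numbers have polynomially many bits. Counting the words with one item from each group gives $m!\,2^s\leq k^m$, so $\kappa\leq1$. By Cauchy's estimate, the $j$th Taylor coefficient of $f$ has modulus at most $16^j$. Lemma~\ref{counting} thus gives
$$\big|f(q)-2\,m!\,\#\varphi\cdot(q/k)^{2m}\big|\leq2(16q)^{2m+1}=\gamma.$$
Hence $f(q)\geq\kappa+\gamma$ if $\#\varphi\geq R$, and $f(q)\leq\kappa-\gamma$ if $\#\varphi\leq R-1$. The input from Lemma~\ref{comparison} satisfies the promise, and its answer is $a\to b$ exactly when $\#\varphi\geq R$. This proves the theorem.

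\section{The case of the genetic alphabet}\label{genetic}

We prove Theorem~\ref{dna}. Name the four letters $0,1,a,b$. They serve as the separator, one item and two markers. Use the law \eqref{law} with $k=1$, $q=1/16$, $\rho_a=1/3$ and $\rho_b=2/3$.

Let $D_1$ be the variable $D$ for the item weight $1$. It takes every value $j\in\{0,1,2,\dots\}$ with positive probability: let $\xi_1$ and $\xi_2'$ have length $j$ and let the other two words be empty. Set
$$h=\frac1{5N},\qquad\kappa=\frac h3\min_{0\leq j\leq N+1}P(D_1=j),\qquad\sigma=\frac{\kappa}{1000},\qquad M=4\cdot10^6\sigma^{-6},$$
and take the substitution matrix
$$
\left(\begin{array}{c|cccc}
 &0&1&a&b\\\hline
0&M&-2&-2&-2\\
1&-2&0&-2&-2\\
a&-2&-2&1+h&1-h\\
b&-2&-2&1-h&1+\kappa
\end{array}\right).
$$
For every gap penalty, the nonzero values of $T_{ab}$ are $T_{ab}(a,a)=-4h$ and $T_{ab}(a,b)=T_{ab}(b,a)=h+\kappa$.

Fix the gap penalty $\delta=1/i$. Add $2\delta$ to every matrix entry and set the gap penalty to zero. This adds $2\delta n$ to the score of every alignment. The entries $-2+2\delta$ are at most zero, so replacing them by zero changes no optimal score. Applied to both $S$ and $S-T_{ab}$, these steps change neither the difference in \eqref{criterion} nor the function $G_{ba}$.

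The resulting scoring functions have the form \eqref{scores} with $W=4$ and $w_1=2\delta$. All their marker scores lie within $5h$ of $\theta=1+2\delta$. Moreover,
$$D=2\delta D_1,\qquad\frac{\theta}{2\delta}=1+\frac i2.$$

\medskip\noindent\emph{Odd $i$.} Here $\theta$ is at distance $\delta\geq5h$ from the values of $D$. So $\Gamma$ is affine on $[\theta-5h,\theta+5h]$, with slope at least $P(D=0)\geq1/2$. Also
$$\sum_{c,d}\rho_c\rho_dT_{ab}(c,d)=-\frac{4h}9+\frac{4(h+\kappa)}9=\frac{4\kappa}9.$$
Lemma~\ref{markers}(i) gives $\lambda(S)-\lambda(S-T_{ab})\geq\sigma^2\kappa/9-72\sigma^3>0$.

\medskip\noindent\emph{Even $i$.} Now $\theta$ is an atom of $D$, and $hP(D=\theta)\geq3\kappa$. For the change $b\to a$, the left side in Lemma~\ref{markers}(ii) equals
$$\frac29\big[\Gamma(\theta+h)+\Gamma(\theta-h)-2\Gamma(\theta+\kappa)\big]\geq\frac29\big[hP(D=\theta)-2\kappa\big]\geq\frac{2\kappa}9,$$
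where we used that $\Gamma$ is $1$-Lipschitz. This exceeds $9W\sigma=36\sigma$, so $b\to a$ is biased.

\medskip
For this matrix and law, the gap penalties belonging to $\mathcal D$ form a set with at least $N/2$ connected components. In an o-minimal structure, the members of a definable family of subsets of the line have a bounded number of components \cite[Chapter 3]{vdD}. Since $N$ is arbitrary, $\mathcal D$ is not definable. The real field with $\exp$ is o-minimal \cite{Wilkie}, which gives the last assertion of Theorem~\ref{dna}.

\section{Determining the bias, the variance and $\lambda(S)$ by computation}\label{computation}

The tiny value of $q$ used for Theorem~\ref{main} makes $\Delta$ too small for Theorem~\ref{cost}. We use several moderate values instead and extrapolate to zero, in the manner of the interpolation arguments of \cite{Valiant}.

\begin{lemma}\label{extrapolation}
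Let $F$ be analytic with $|F|\leq1$ on $|z|\leq1/16$. Suppose that $F(z)=A(z/K)^r+O(z^{r+1})$, where $A$ is an integer and $K,r$ are positive integers. Put
$$J=\lceil r\log_2(16K)\rceil+4,\qquad z_j=\frac{j}{64J},\qquad\eta=2^{-J-2}(64JK)^{-r}.$$
If $|y_j-F(z_j)|\leq\eta$ for $1\leq j\leq J$, then $A$ is the integer nearest to
$$K^r\sum_{j=1}^J(-1)^{j-1}\binom Jj\frac{y_j}{z_j^r}.$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of $F(z)/z^r$ of degree less than $J$. Its $J$th finite difference vanishes, so
$$\sum_{j=1}^J(-1)^{j-1}\binom Jj\Pi(z_j)=\Pi(0)=AK^{-r}.$$
Since $z_j\leq1/64$, Cauchy's estimate gives $|F(z_j)/z_j^r-\Pi(z_j)|\leq2\cdot16^r4^{-J}$. The expression in the lemma therefore differs from $A$ by at most
$$K^r2^J\big(2\cdot16^r4^{-J}+(64J)^r\eta\big)\leq\tfrac18+\tfrac14.\qedhere$$
\end{proof}

We use the lemma with $K\leq k+1$ and $r\leq2m+2$. By Lemma~\ref{encoding}(iii) we then have $J=O(s)$ and $\eta\geq2^{-O(s)}$.

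\begin{proof}[Proof of Theorem \ref{cost}]
(i) We recall the analysis of \cite{AHM}. The appendix of that paper shows that, for an absolute constant $C$, every scoring function and every $n\geq2$,
$$0\leq\lambda(S)-\frac{E[L_n(S)]}{n}\leq C\|S\|\sqrt{\frac{\ln n}{n}}.$$
Note that $\|S-\epsilon T_{ab}\|\leq5\|S\|$, and let $n$ be a large constant times $\Delta^{-2}\ln(2/\Delta)$. By McDiarmid's inequality, $(L_n(S)-L_n(S-\epsilon T_{ab}))/n$ is within $\Delta\|S\|/3$ of its limit with probability at least $0.9$. By the promise and Lemma~\ref{basic}, this limit is either at least $\Delta\|S\|$ or at most zero. Dynamic programming computes the two scores in $O(n^2)$ operations, and the factors $\ln(2/\Delta)$ are absorbed in $\ell^{O(1)}$.

(ii) Suppose that an algorithm solves \Dir\ in time $\ell^{O(1)}\Delta^{-\alpha}$. We stop it after this time on every input, and use majority votes to make its error probability on promised inputs exponentially small in $s$.

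Given $\varphi$, we apply Lemma~\ref{extrapolation} to $f$ with $K=k$ and $r=2m$. To approximate $f(z_j)\in[0,1]$, perform a bisection over $\kappa$, using Lemma~\ref{comparison} with $q=z_j$ and $\gamma=\eta/2$. The answer $a\to b$ implies $f(z_j)>\kappa-\gamma$, and the other answer implies $f(z_j)<\kappa+\gamma$. Both implications are also true when $|f(z_j)-\kappa|<\gamma$, where the promise may fail. After $O(s)$ steps we know $f(z_j)$ within $\eta$.

So $O(s^2)$ queries determine $\#\varphi$ with high probability. Each query has length $s^{O(1)}$ and $\Delta\geq2^{-C's}$, for an absolute constant $C'$. Satisfiability is thus decided in time $s^{O(1)}2^{C'\alpha s}$. For small $\alpha$ this contradicts rETH.
\end{proof}

For a function $\phi$ on $\A^*$ with $\phi(g)=0$, put $S^\phi(c,d)=S(c,d)+\phi(c)+\phi(d)$. Passing from $S$ to $S^\phi$ adds to every alignment score the sum of $\phi$ over the letters of the two strings.

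\begin{proof}[Proof of Theorem \ref{others}]
(i) Take the input constructed for Theorem~\ref{main}, and put $\tau=M/\Delta$ and $v=4p_a\tau^2$. Let $\phi(b)=\tau$, $\phi(a)=-\tau$, and $\phi=0$ elsewhere. Then $L_n(S^\phi)=L_n(S)+\tau(N_b-N_a)$. Since $p_a=p_b$, equation \eqref{cov} gives
$$\VAR[L_n(S^\phi)]=vn+\VAR[L_n(S)]+2\tau E[G_{ab}],\qquad E[G_{ab}]=-E[G_{ba}],$$
where $G$ refers to $L_n(S)$. The Efron--Stein inequality gives $\VAR[L_n(S)]\leq M^2n$. By Lemma~\ref{basic}(i), the change that satisfies \eqref{promise} has $E[G]\geq(\Delta M-o(1))n$. Hence $\VAR[L_n(S^\phi)]/n$ is at least $v+2M^2-o(1)$ if this change is $a\to b$, and at most $v-M^2+o(1)$ otherwise.

(ii) Take the separator, the items of Lemma~\ref{encoding}, and one further letter $c$. Give each nonzero letter probability $z/(k+1)$, so that $p_0=1-z$. Let $S_\theta$ be the weighted LCS with weights $M,w_1,\dots,w_k,\theta$. For blocks $u,u'$ put
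$$\chi(u,u')=L_{S_{t+1}}(u,u')-2L_{S_t}(u,u')+L_{S_{t-1}}(u,u'),$$
and let
$$F(z)=\sum_{u,u'}\chi(u,u')\Big(\frac z{k+1}\Big)^{|u|+|u'|}.$$
The score is convex in $\theta$, with slopes between $0$ and $\min(|u|,|u'|)$. Thus $0\leq\chi\leq|u||u'|$, and $|F(z)|\leq(\sum_jj|z|^j)^2\leq1$ for $|z|\leq1/16$.

If one of the blocks contains no $c$, then $\chi=0$. If one of them contains fewer than $m$ items, the items contribute at most $t-1$ to any alignment. For $\theta\geq t-1$ it is then optimal to align as many $c$'s as possible, so the score is affine in $\theta$ and again $\chi=0$. The shortest remaining pairs have $m$ items and one $c$ in each block. For these, \eqref{corner} gives $\chi=\mathbf 1_{D=t}$. The count in Lemma~\ref{counting} now shows that
$$F(z)=2\,m!\,\#\varphi\cdot\Big(\frac z{k+1}\Big)^{2m+2}+O(z^{2m+3}).$$

By Lemma~\ref{separator}(i), for $0<z\leq1/16$ and $M\geq32(t+1)$,
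$$\big|\lambda(S_{t+1})-2\lambda(S_t)+\lambda(S_{t-1})-(1-z)^3F(z)\big|\leq1000\,(t+1)^{3/2}M^{-1/2}.$$
With a sufficiently large $M=2^{O(s)}$, knowing $O(s)$ binary places of these three constants gives $F(z_j)$ to the accuracy needed in Lemma~\ref{extrapolation}. This determines $\#\varphi$. All probabilities are multiples of $1/(64J(k+1))$, and this denominator is polynomial in $s$. Replacing each letter by the corresponding number of identically scored copies makes the letters equiprobable and leaves $\lambda$ unchanged.

(iii) Let $S$ be one of the weighted LCS instances in (ii), so that $0\leq\lambda(S)\leq M$. Split the separator into two identically scored copies $a,b$ of equal probability. For a rational $\beta$, put $\phi(a)=-1-\beta/2$, $\phi(b)=1-\beta/2$, and $\phi=-\beta/2$ on the other letters. Then
$$\lambda':=\lambda(S^\phi)=\lambda(S)-\beta.$$
We show that the variance of $L_n^{\mathrm{loc}}(S^\phi)$ is $\Theta(n)$ if $\lambda'>0$ and $O(\ln^2n)$ if $\lambda'<0$. Bisection over $\beta$ then computes $\lambda(S)$, since either answer is harmless when $\lambda'=0$. So (iii) follows from (ii).

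Let $\lambda'>0$. With probability tending to one, the local score is at least $\lambda'n/2$. One of the two optimal substrings then has length at least a constant times $n$. By the law of large numbers, with probability tending to one every substring of that length contains linearly many $a$'s. Changing an $a$ into $b$ never lowers the local score, and it raises it by $2$ if the letter lies in an optimal substring. So $a\to b$ is biased for the local score, and Lemma~\ref{basic}(ii) applies.

Let $\lambda'<0$. This is the logarithmic phase of Arratia and Waterman \cite{AW}, and we recall the argument. Fix two substrings of total length $j\geq1$. By symmetry and superadditivity, their expected score is at most $E[L_j(S^\phi)]/2\leq\lambda'j/2$. By McDiarmid's inequality, their score exceeds $x>0$ with probability at most
$$\exp\Big(-\frac{(x+|\lambda'|j/2)^2}{2j\|S^\phi\|^2}\Big)\leq\exp\Big(-\frac{|\lambda'|x}{\|S^\phi\|^2}\Big).$$
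A union bound over at most $(n+1)^4$ pairs of substrings gives $E[L_n^{\mathrm{loc}}(S^\phi)^2]=O(\ln^2n)$.
\end{proof}

\section{Appendix: Large deviations for the separators}

\begin{proof}[Proof of Lemma \ref{separator}]
A \emph{skeleton} pairs some $h\geq0$ zeros of $X$, in order, with $h$ zeros of $Y$. It cuts the two strings into $h+1$ \emph{cells}. Deleting the unpaired zeros turns the cells into pairs of words $(u_i,v_i)$ without zeros. For a function $F$ of such pairs, let
$$\Lambda_n(F)=\max_{\text{skeletons}}\Big\{Mh+\sum_{i=0}^hF(u_i,v_i)\Big\}.$$
Then $L_n(S)=\Lambda_n(L_S)$. A skeleton attaining this maximum remains available when an $a$ is changed into $b$, and the change affects only one cell. For that skeleton we therefore have
\begin{equation}\label{skeleton}
G_{ab}(X,Y)\geq\sum_iG_{ab}(u_i,v_i)\geq L_n(S)-\Lambda_n(L_S-G_{ab}).
\end{equation}
Pairing the $i$th zero of $X$ with the $i$th zero of $Y$, the law of large numbers gives, with probability tending to one,
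\begin{equation}\label{lower}
L_n(S)\geq np_0\big(M+E[L_S(U,V)]\big)-o(n).
\end{equation}

Put $A=2W$. Both $F=L_S$ and $F=L_S-G_{ab}$ satisfy $|F(u,v)|\leq A(|u|+|v|)$. For any such $F$, write $\mu=E[F(U,V)]$. We claim that, with probability tending to one,
\begin{equation}\label{upper}
\Lambda_n(F)\leq n\big(p_0(M+\mu)+175A^{3/2}M^{-1/2}\big).
\end{equation}
Since $175\cdot2^{3/2}<500$, part (i) follows from \eqref{lower} and \eqref{upper}. Part (ii) follows from these two and \eqref{skeleton}.

To prove \eqref{upper}, extend the strings to infinite ones, $U_0\,0\,U_1\,0\cdots$ and $V_0\,0\,V_1\,0\cdots$, with independent blocks. Let $N=\lceil p_0n+n^{2/3}\rceil$. Given sets $I,J\subset\{1,\dots,N\}$ of equal size $r$, leave the zeros numbered by $I$ and $J$ unpaired, and pair the rest of the first $N$ zeros in order. This groups $U_0,\dots,U_N$ and $V_0,\dots,V_N$ into $N-r+1$ cells.

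Call a cell \emph{clean} if it contains no unpaired zero, so that it consists of one block of each string. At most $2r$ cells are not clean, and together they contain at most $6r$ blocks. The number of clean cells lies between $N+1-3r$ and $N+1$. Define
$$Z_{I,J}=M(N-r)+\sum_{\text{clean cells}}F+A\cdot(\text{total length of the blocks in the other cells}).$$
With probability tending to one, $X$ and $Y$ each contain fewer than $N$ zeros. Every skeleton then corresponds to some $(I,J)$ whose last cell is not clean. Only this last cell is cut short by the ends of $X$ and $Y$. Hence $\Lambda_n(F)\leq\max_{I,J}Z_{I,J}$.

Since $p_0\geq1/2$, the length $|U|$ is stochastically dominated by the law with masses $2^{-j-1}$, $j\geq0$. Using $e^{1/4}<4/3$, we obtain
$$E[|U|]\leq1,\qquad E\big[e^{|U|/4}\big]\leq\tfrac32,\qquad E\big[|U|^2e^{|U|/4}\big]\leq15.$$
In particular $|\mu|\leq2A$. Let $\omega=(MA)^{-1/2}$, so that $\omega A\leq1/4$. From $e^x\leq1+x+\frac12x^2e^{|x|}$ and $(|U|+|V|)^2\leq2|U|^2+2|V|^2$ we get
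$$E\big[e^{\omega F(U,V)}\big]\leq\exp(\omega\mu+45\omega^2A^2).$$
For fixed $I,J$, each block enters exactly one term of $Z_{I,J}$. By independence,
$$E\big[e^{\omega Z_{I,J}}\big]\leq e^{\omega M(N-r)}\,e^{(N+1)(\omega\mu+45\omega^2A^2)}\,e^{3r\omega|\mu|}\,(3/2)^{6r}.$$
The product of the last two factors is at most $(e^{3/2}(3/2)^6)^r\leq64^r$. Furthermore,
$$\sum_r\binom Nr^264^re^{-\omega Mr}\leq\big(1+8e^{-\omega M/2}\big)^{2N}\leq\exp\big(16Ne^{-\omega M/2}\big).$$
Markov's inequality now shows that, with probability tending to one,
$$\max_{I,J}Z_{I,J}\leq N\Big(M+\mu+45\omega A^2+\frac{16}{\omega}e^{-\omega M/2}\Big)+\sqrt N.$$
Since $e^{-x}\leq2/x^2$ for $x>0$, the last two terms in the bracket add up to at most $(45+128)A^{3/2}M^{-1/2}$. As $N/n\to p_0\leq1$, this proves \eqref{upper}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABV} A.~Abboud, A.~Backurs and V.~Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. \emph{Proc.\ FOCS} (2015), 59--78.

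\bibitem{Alexander} K.~S.~Alexander. The rate of convergence of the mean length of the longest common subsequence. \emph{Ann.\ Appl.\ Probab.} 4 (1994), 1074--1082.

\bibitem{AHM} S.~Amsalu, R.~Hauser and H.~Matzinger. A Monte Carlo approach to the fluctuation problem in optimal alignments of random strings. arXiv:1211.5489.

\bibitem{AW} R.~Arratia and M.~S.~Waterman. A phase transition for the score in matching random sequences allowing deletions. \emph{Ann.\ Appl.\ Probab.} 4 (1994), 200--225.

\bibitem{BS} G.~Bilardi and M.~Schimd. Computable bounds and Monte Carlo estimates of the expected edit distance. arXiv:2211.07644.

\bibitem{BGT} V.~D.~Blondel, S.~Gaubert and J.~N.~Tsitsiklis. Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard. \emph{IEEE Trans.\ Automat.\ Control} 45 (2000), 1762--1765.

\bibitem{BM} F.~Bonetto and H.~Matzinger. Fluctuations of the longest common subsequence in the asymmetric case of 2- and 3-letter alphabets. arXiv:math/0410404.

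\bibitem{CS} V.~Chv\'atal and D.~Sankoff. Longest common subsequences of two random sequences. \emph{J.\ Appl.\ Probab.} 12 (1975), 306--315.

\bibitem{DHMTW} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman and M.~Wahl\'en. Exponential time complexity of the permanent and the Tutte polynomial. arXiv:1206.1775.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Gill} J.~Gill. Computational complexity of probabilistic Turing machines. \emph{SIAM J.\ Comput.} 6 (1977), 675--695.

\bibitem{Hagstrom} J.~N.~Hagstrom. Computational complexity of PERT problems. \emph{Networks} 18 (1988), 139--147.

\bibitem{HaM} R.~Hauser and H.~Matzinger. Distribution of aligned letter pairs in optimal alignments of random sequences. arXiv:1211.5491.

\bibitem{HoM} C.~Houdr\'e and H.~Matzinger. On the variance of the optimal alignments score for binary random words and an asymmetric scoring function. arXiv:math/0702036.

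\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J.\ Comput.\ System Sci.} 63 (2001), 512--530.

\bibitem{LM} J.~Lember and H.~Matzinger. Standard deviation of the longest common subsequence. \emph{Ann.\ Probab.} 37 (2009), 1192--1235.

\bibitem{LMT} J.~Lember, H.~Matzinger and F.~Torres. The rate of the convergence of the mean score in random sequence comparison. \emph{Ann.\ Appl.\ Probab.} 22 (2012), 1046--1058.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. \emph{Proc.\ SODA} (2010), 1065--1075.

\bibitem{Steele} J.~M.~Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann.\ Statist.} 14 (1986), 753--758.

\bibitem{Valiant} L.~G.~Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J.\ Comput.} 8 (1979), 410--421.

\bibitem{Wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J.\ Amer.\ Math.\ Soc.} 9 (1996), 1051--1094.

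\end{thebibliography}
\end{document}
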